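# The Statistical Price of Equilibrium Selection in Large-Scale Auto-bidding

Claude

*Autonomous unpublished manuscript*

## Abstract

An auto-bidding platform bids for many budget-constrained advertisers at once. Nash Equilibrium Constrained Bidding (Mou et al., 2025) asks the platform to keep every advertiser at a best response while selecting the equilibrium of highest social welfare. In deployment, this must be done from the impressions observed so far. We determine how much data it takes in second-price markets with $N$ advertisers and i.i.d. impressions from an unknown distribution.

Measure budgets in units of the largest bid, and require each advertiser's exploitability to be at most an $\varepsilon$ fraction of its budget. In markets with bounded local competition, reaching *some* equilibrium requires budgets of order $\varepsilon^{-3}$, up to polylogarithmic factors in $N/\varepsilon$. Reaching the *best* equilibrium requires budgets of order exactly $N\varepsilon^{-3}$. Below this threshold, any prescribed fraction of the best equilibrium's welfare can be out of reach, even with two advertisers per impression and unlimited computation. For a fixed number of advertisers, the optimal exploitability over $K$ impressions is $\Theta(K^{2/3})$, although a single advertiser in a stationary market can attain $O(\sqrt K)$.

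## 1 Introduction

Advertisers commonly hand their bidding to the platform. Each supplies a budget, and the platform bids a multiple of the advertiser's value on every impression. These multiples, called bidding factors, interact through the auction. The resulting game can have several equilibria with different welfare (Conitzer et al., 2022).

Mou et al. (2025) proposed that the platform should choose among them. Their framework, Nash Equilibrium Constrained Bidding (NCB), maximizes social welfare subject to a Nash equilibrium (NE) constraint. Its solver needs all impressions in advance. The practical version therefore predicts the optimal factors from the impressions already seen and recalibrates them during the episode. No guarantee is given for this step.

In parallel, theoretical work has shown that finding and selecting equilibria are computationally hard when the market is known. Positive results on learning to play an equilibrium use monotonicity or dominance conditions. These make the equilibrium unique, which leaves nothing to select. Appendix A discusses this literature.

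In summary, it has not been known whether the NCB objective can be learned online in a general market, or how the data requirement grows with the number of advertisers. We answer both questions.

| Goal | Necessary budget per advertiser | Sufficient budget per advertiser |
|---|---|---|
| Some equilibrium | $\Omega(\varepsilon^{-3})$ | $O(\varepsilon^{-3}\log^5(N/\varepsilon))$ |
| The best equilibrium | $\Omega(N\varepsilon^{-3})$ | $O(N\varepsilon^{-3})$ |

When each advertiser has a $1/N$ share of the traffic, equilibrium needs about $N/\varepsilon^3$ impressions and selection needs $N^2/\varepsilon^3$.

Two effects produce these rates. First, an advertiser's best response in hindsight is a single factor for the whole episode. Moving between equilibria late is therefore costly, and the platform must commit within the first $O(\varepsilon K)$ impressions. This gives $\varepsilon^{-3}$. Second, the best equilibrium may depend on $\Omega(N)$ unknown parameters that are all visible only in one advertiser's traffic. This gives the factor $N$. A platform content with any equilibrium avoids the second cost by repeatedly solving a predicted market and testing the solution.

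The results are information-theoretic, and our policies are not claimed to run in polynomial time. We work with the exact second-price auction, which the softmax rule of Mou et al. approximates.

## 2 Preliminaries

There are $N\ge2$ advertisers and $K$ impressions. Advertiser $i$ has budget $B_i\in(0,K]$. Write $\rho_i=B_i/K$ and $B_{\min}=\min_iB_i$.

An impression is a vector $v\in[0,1]^{N+1}$. For $i\in[N]$, $v_i$ is advertiser $i$'s value, and $i$ is *eligible* if $v_i>0$. The coordinate $v_0$ is an outside bid, such as a reserve price. Impressions are drawn independently from an unknown distribution $\mathcal D$. We assume that there are no ties: $\Pr[v_i=tv_j>0]=0$ for all $i\ne j$ and $t>0$. Values may otherwise be arbitrarily correlated. The letters $c,C$ denote positive constants that may change between occurrences.

**Auction Mechanism.** A profile of bidding factors is $\alpha\in[0,1]^N$, with the cap normalized to $1$. Set $\alpha_0=1$. Advertiser $i$ faces the market price $m_i=\max_{j\ne i}\alpha_jv_j$. If $\alpha_iv_i>m_i$, it wins, receives $v_i$ and pays $m_i$. Let $r_i(\alpha;v)$ and $c_i(\alpha;v)$ be its return and cost, with expectations $R_i(\alpha)$ and $C_i(\alpha)$. Social welfare per impression is $W(\alpha)=\sum_iR_i(\alpha)$.

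**Nash Equilibrium.** As in Mou et al., each advertiser either exhausts its budget or sits at the cap. That is, $\alpha\in(0,1]^N$ is an NE if
$$C_i(\alpha)\le\rho_i\ \text{ for all } i,\qquad\text{with equality whenever }\alpha_i<1 .$$
The functions $C_i,R_i$ are continuous on $(0,1]^N$, and $C_i(\alpha)\le\alpha_i$. Brouwer's theorem, applied to $\alpha_i\mapsto\alpha_i+\rho_i-C_i(\alpha)$ clipped to $[\rho_i/2,1]$, therefore gives an NE. The NE form a compact subset of $\prod_i[\rho_i,1]$. Let $W^*$ be their largest welfare.

**Local Markets.** Let $\pi_i=\Pr[v_i>0]$. For an integer $s\ge1$, a market is *$s$-local* if

- at most $s$ advertisers are eligible for each impression, and
- $\pi_i\le s\rho_i$ for every $i$.

The second condition says that each advertiser could afford a $1/s$ share of its eligible impressions at the maximum price. An advertiser may still meet every other advertiser during the episode. Every market is $s$-local for $s=\max\{N,\lceil K/B_{\min}\rceil\}$.

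## 3 Online Nash Equilibrium Constrained Bidding

**Problem Formulation.** A *policy* knows $N$, $K$, $s$, the budgets and the target accuracy. In round $k$ it chooses a profile $\alpha^k$, possibly at random. It then observes the whole impression, and the auction is run. Let $V_i$ and $P_i$ be advertiser $i$'s total value and payment. Budgets are hard, so $P_i\le B_i$ always.

Let $v_{i,k}$ and $m_{i,k}$ be the realized values and prices. Advertiser $i$'s unilateral best response in hindsight is worth
$$\mathrm{OPT}_i=\max\Big\{\sum_kz_kv_{i,k}:\ z\in[0,1]^K,\ \ z_k=0\text{ if }m_{i,k}\ge v_{i,k},\ \ \sum_kz_km_{i,k}\le B_i\Big\}.$$
This bounds the value of every budget-feasible sequence of bids within the cap. The positive ratios $m_{i,k}/v_{i,k}$ are almost surely distinct, so the best constant factor earns at least $\mathrm{OPT}_i-1$.

A run is an *$\varepsilon$-equilibrium* if
$$\mathrm{OPT}_i-V_i\le\varepsilon B_i\quad\text{for every }i.\tag{1}$$
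It is *$\varepsilon$-optimal* if, in addition,
$$\sum_iV_i\ge KW^*-\varepsilon\sum_iB_i.\tag{2}$$
We call $\mathrm{OPT}_i-V_i$ the *exploitability* of $i$. Mou et al. normalize it by total welfare. We normalize by the advertiser's own budget, so that (1) remains meaningful for large $N$.

Let $\mathsf B_{\rm eq}(N,\varepsilon)$ be the infimum of all $B$ for which some policy achieves (1) with probability at least $3/4$ in every $s$-local market with $N$ advertisers and $B_{\min}\ge B$. Define $\mathsf B_{\rm opt}(N,\varepsilon)$ in the same way for (1) and (2) together.

**Theorem 3.1 (Price of Equilibrium Selection).** *There are constants $s_0$ and $\varepsilon_0>0$ such that, for every $s\ge s_0$, $N\ge2$ and $\varepsilon\le\varepsilon_0$,*
$$\frac{c}{\varepsilon^3}\le\mathsf B_{\rm eq}(N,\varepsilon)\le\frac{C\log^5(N/\varepsilon)}{\varepsilon^3},\qquad\qquad \frac{cN}{\varepsilon^3}\le\mathsf B_{\rm opt}(N,\varepsilon)\le\frac{CN}{\varepsilon^3},$$
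*where $c$ is absolute and $C$ depends only on $s$.*

Section 3.1 gives the upper bounds and Section 3.2 the lower bounds.

**Illustrative Example.** The exponent $3$ already appears with two advertisers.

**Example 3.2 (See Appendix G for details).** Two advertisers with factors $x,y$ have costs $x+(1+\eta\sigma)y$ and $y+(1-\eta\sigma)x$, after an affine change of units. Both have budget $3/2$. The sign $\sigma$ is unknown, and $\eta$ is a large multiple of $\varepsilon$. The equilibrium is $(\frac12-\eta,1)$ if $\sigma=1$ and $(1,\frac12-\eta)$ if $\sigma=-1$. Learning $\sigma$ takes about $\eta^{-2}$ impressions. Staying at the wrong profile creates exploitability of order $\eta K$, and leaving it after learning creates exploitability of order $\eta^{-2}$. So (1) needs $K\gtrsim\varepsilon^{-3}$.

### 3.1 Theoretical Approach

**Theorem 3.3 (Upper Bounds).** *There is an absolute constant $C$ such that the following holds for all $s$ and all $\varepsilon,\delta\in(0,\frac12)$. In every $s$-local market, with probability at least $1-\delta$:*

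*(a) the policy of Section 3.1.2 is $\varepsilon$-optimal if $B_{\min}\ge Cs^5\varepsilon^{-3}\big(N\log(2s)+\log(1/\delta)\big)$;*

*(b) the policy of Section 3.1.3 is an $\varepsilon$-equilibrium if $B_{\min}\ge Cs^6\varepsilon^{-3}\log^5\big(Ns/(\varepsilon\delta)\big)$.*

#### 3.1.1 Learn-then-Commit Framework

Set $\theta=\varepsilon/(C_0s)$ for a large absolute constant $C_0$. Both policies have three phases.

1. Bid zero on the first $n=\lceil\theta K\rceil$ impressions. From them, compute a distribution $\mathcal P$ over profiles.
2. For the next $T=\lfloor(1-3\theta)K\rfloor$ impressions, draw each profile independently from $\mathcal P$.
3. Bid zero on the remaining impressions.

As a safeguard, an advertiser with less than one unit of budget left bids zero.

Write $\bar C_i=\mathbb E_{\mathcal P}C_i(\alpha)$. We call $\mathcal P$ a *$\theta$-plan* if every $i$ has $\bar C_i\le(1+\theta)\rho_i$ and satisfies one of the following:

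- (capped) $\alpha_i=1$ almost surely;
- (paced) $\bar C_i\ge(1-\theta)\rho_i$, and $\alpha_i\in[e^{-\theta}\beta_i,\beta_i]$ almost surely for some $\beta_i>0$.

**Lemma 3.4 (Commitment).** *Suppose $B_{\min}\ge Cs\theta^{-2}\log(2N/\delta)$. Outside an event of probability $\delta$, if $\mathcal P$ is a $\theta$-plan, then for every $i$,*
$$\mathrm{OPT}_i-V_i\le Cs\theta B_i\qquad\text{and}\qquad V_i\ge K\,\mathbb E_{\mathcal P}R_i(\alpha)-5s\theta B_i .$$

The best NE is itself a $\theta$-plan. So for fixed $s$, a platform that knows $\mathcal D$ needs budgets of only $O(\varepsilon^{-2}\log N)$.

To learn a plan, we give the advertisers independent samples. Label each of the first $n$ impressions with at most one eligible advertiser, each being chosen with probability $1/s$. Let $S_i$ be the set of $n_i$ impressions labeled $i$. Given the labels, the $S_i$ are independent i.i.d. samples from $\mathcal D_i=\mathcal D(\cdot\mid v_i>0)$. For a parameter $\Lambda$, put
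$$\hat\pi_i=\frac{sn_i}{n},\qquad\kappa_i=\min\Big\{1,\ \max\Big\{\sqrt{\Lambda/n_i},\ \frac{\theta}{16s}\Big\}\Big\},$$
with $\kappa_i=1$ if $n_i=0$.

**Lemma 3.5 (Splitting).** *If $\Lambda\ge\ln(2N/\delta)$ and $B_{\min}\ge800s^2\Lambda/\theta^3$, then with probability at least $1-\delta$, every $i$ satisfies*
$$|\hat\pi_i-\pi_i|+\hat\pi_i\kappa_i\le\theta\rho_i/4.$$

Consequently, if $f$ takes values in $[0,1]$ and $y$ estimates $\mathbb E_{\mathcal D_i}f$ within $\kappa_i$, then $\hat\pi_iy$ estimates $\pi_i\mathbb E_{\mathcal D_i}f$ within $\theta\rho_i/4$. Both lemmas are proved in Appendix B.

#### 3.1.2 Selecting the Best Equilibrium

Let $\hat C_i(\alpha)$ and $\hat R_i(\alpha)$ be $\hat\pi_i$ times the averages of $c_i(\alpha;\cdot)$ and $r_i(\alpha;\cdot)$ over $S_i$. They are zero if $S_i$ is empty. The policy commits to a solution of the following relaxed empirical NCB problem, or to any profile if it is infeasible:
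$$\max_{\alpha\in\prod_i[\rho_i,1]}\ \sum_i\hat R_i(\alpha)\quad\text{s.t.}\quad \hat C_i(\alpha)\le(1+\tfrac\theta4)\rho_i,\qquad \alpha_i<1\Rightarrow\hat C_i(\alpha)\ge(1-\tfrac\theta4)\rho_i,\quad\forall i.\tag{3}$$
The objective takes finitely many values, so the maximum is attained. Appendix C proves Theorem 3.3(a) by uniform convergence.

#### 3.1.3 Finding an Equilibrium without Uniform Convergence

Estimating an advertiser's cost at every profile takes a sample of size proportional to $N$. For part (b), we make the estimate accurate only at the profile finally chosen.

We first smooth the costs. For $a\in\mathcal A=\prod_i[\rho_i/2,e^\theta]$, let $\mathcal P_a$ be the law of the profile
$$\alpha_i=\min\{1,a_ie^{-\xi_i}\},\qquad \xi_i\text{ independent and uniform on }[0,\theta].$$

**Lemma 3.6 (Finitely Many Types).** *There are a map $v\mapsto[v]$ to a finite set $\mathcal X$ with $\ln|\mathcal X|\le Cs\log(Ns/\theta)$, and vectors $q_{i,a}\in[0,1]^{\mathcal X}$ continuous in $a$, such that*
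$$\big|\mathbb E_{\alpha\sim\mathcal P_a}c_i(\alpha;v)-q_{i,a}([v])\big|\le\theta/(4s)$$
*for all $i$, all $a\in\mathcal A$, and all $v$ with at most $s$ eligible advertisers. These objects do not depend on $\mathcal D$.*

Let $p=\max\{2,2\ln|\mathcal X|\}$ and $\psi(f)=\frac12\|f\|_p^2$. Let $J$ be the least positive integer with
$$2^{J-1}>t^*:=4ep\,(32sJ/\theta)^2 .$$
Each advertiser with $n_i>\Lambda$ keeps a cost predictor with $J$ levels. It splits $S_i$ into $J$ batches of size $\lfloor n_i/J\rfloor$. Let $\hat D_{i,l}\in\mathbb R^{\mathcal X}$ be the empirical distribution of types in batch $l$. Level $l$ holds a vector $f_{i,l}\in\mathbb R^{\mathcal X}$, initially zero. Set
$$\gamma_i=\frac{\kappa_i}{2J},\qquad Q_{i,l}=\frac{\gamma_i}{ep}\sum_{l'\le l}\nabla\psi(f_{i,l'}),\qquad \tilde C_i(a)=\hat\pi_i\langle Q_{i,J},q_{i,a}\rangle .$$
An advertiser with $n_i\le\Lambda$ uses $Q_{i,J}=0$ throughout.

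> **Algorithm 1 (Solve, Test and Correct).** Repeat:
>
> 1. Let $a\in\mathcal A$ be the lexicographically first fixed point of the map $a_i\mapsto a_i+\rho_i-\tilde C_i(a)$, clipped to $\mathcal A$. One exists by Brouwer's theorem.
> 2. For each $i$ with $n_i>\Lambda$, and for $l=1,\dots,J$ in order: while $|\langle\hat D_{i,l}-Q_{i,l},q_{i,a}\rangle|>l\gamma_i$, add $\pm q_{i,a}$ to $f_{i,l}$, using the sign of that inner product.
> 3. If Step 2 made no update, output $\mathcal P_a$ and stop.

The first level may overfit its batch badly. However, each level only has to correct the overfitting of the level before it, and we show that it makes at most half as many updates. The last level therefore makes none, and its batch acts as a fresh test set.

**Lemma 3.7 (Validity of the Final Prediction).** *Let $\Lambda=Cs\log^5(Ns/(\theta\delta))$. Algorithm 1 stops. With probability at least $1-\delta$, its final state satisfies, for every $i$ with $\pi_i>0$,*
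$$\big|\langle Q_{i,J},q_{i,a}\rangle-\mathbb E_{\mathcal D_i}q_{i,a}([v])\big|\le\kappa_i.$$

Appendix D proves Lemmas 3.6 and 3.7 and Theorem 3.3(b).

### 3.2 Matching Lower Bounds

The following bounds apply to all policies, including those that recalibrate after every impression.

**Theorem 3.8 (Lower Bound for Selection).** *For every $F\in(0,1)$ there are constants $s,c,C,\varepsilon_0$ with the following property. Let $N\ge7$, $\varepsilon\le\varepsilon_0$, and*
$$CN\varepsilon^{-2}\log(N/\varepsilon)\le K\le cN^2\varepsilon^{-3}.$$
*There are budgets $B_i=\Theta_F(K/N)$ and a finite family of $s$-local markets, each with $W^*\ge\frac12$ and at most two eligible advertisers per impression, such that the following holds. On a uniformly random member of the family, every policy has probability less than $3/4$ of achieving both (1) and*
$$\sum_iV_i\ge F\cdot KW^* .$$
*This remains true if the policy is first given $cN^2/\varepsilon^2$ free samples from the same market.*

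**Theorem 3.9 (Lower Bound for Equilibrium).** *There are absolute constants $s,c,C,\varepsilon_0,\rho$ with the following property. If $\varepsilon\le\varepsilon_0$ and $C\varepsilon^{-2}\log(1/\varepsilon)\le K\le c\varepsilon^{-3}$, there are two $s$-local markets, each with two advertisers of budget $\rho K$, such that no policy achieves (1) with probability at least $3/4$ in both.*

The main step, in Appendix E, shows that low exploitability forces any policy to play an almost constant profile. Varying the bids over time therefore cannot postpone the choice of equilibrium. Appendices F and G then prove Theorems 3.8, 3.9 and 3.1.

Taking $\varepsilon$ to be a suitable constant times $K^{-1/3}$ in Theorems 3.3(a) and 3.9 gives a statement that needs no locality assumption.

**Corollary 3.10 (Optimal Rate).** *Fix $N$ and a positive lower bound on all $\rho_i$. In every such market, the policy of Section 3.1.2 has maximum exploitability and welfare loss $O(K^{2/3})$ with probability at least $3/4$. The order $K^{2/3}$ cannot be improved, even for two advertisers and with no welfare requirement.*

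### 3.3 Implications for Practical Algorithms

A network that maps observed impressions to bidding factors, run with hard budgets, is a policy in our sense. Theorem 3.8 therefore applies to every architecture and recalibration schedule. The theorem holds on average over a known prior. If the market is redrawn from that prior in each episode, training on any number of earlier episodes does not help. If the market stays the same, the training log must contain $\Omega(N^2/\varepsilon^2)$ impressions before it can remove the obstruction.

Conversely, on stationary traffic, a single learning phase followed by commitment is optimal in the worst case.

## 4 Conclusions

We determined the budgets needed for online NCB up to constants, and those needed for online equilibrium up to logarithmic factors. In local markets, selection multiplies the requirement by essentially the number of advertisers. We have not determined the optimal dependence on $s$. In particular, our results do not show whether the separation persists when every advertiser bids on every impression.

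## Impact Statement

This work is theoretical. It shows that pursuing a platform-wide objective with too little data can leave an individual advertiser away from its best response. This is a reason to monitor exploitability for each advertiser separately.

## A Related Works

### A.1 Equilibrium Computation and Selection

Conitzer et al. (2022) established multiplicity of second-price pacing equilibria and NP-hardness of selecting among them. Finding one is PPAD-hard (Chen et al., 2024; Liu, 2026). Anagnostides et al. (2026) give tight hardness of welfare maximization under return-on-spend constraints. These results concern computation in a known market. Our lower bounds reuse a device from the pacing reductions: a bidder who always loses can set a rival's price without paying anything itself.

### A.2 Learning to Bid and Learning Equilibria

Balseiro and Gur (2019) obtain $O(\sqrt K)$ regret against stationary competition, and convergence of simultaneous learning under strong monotonicity. Afiouni and Kroer (2026) obtain uniqueness and convergence under a dominance condition. Gaitonde et al. (2023) guarantee half the optimal liquid welfare without convergence, with individual regret bounds that depend on how much the environment moves.

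Yang et al. (2026) study the impossibility of simultaneous no-regret bidding in repeated second-price auctions. Our upper bounds use a central coordinator with unlimited computation, and our lower bounds hold even against such a coordinator.

Learning from samples has been studied for first-price pacing (Liao and Kroer, 2023) and for competitive equilibria (Viswanathan et al., 2021; Areyan Viqueira et al., 2021). We know of no earlier statistical separation between finding and selecting a pacing equilibrium. The exponent $2/3$ is familiar from bandits with switching costs (Dekel et al., 2014). Here it arises with full feedback and i.i.d. data.

### A.3 Techniques

Solving a hypothesis, testing the solution and correcting the hypothesis follows Hardt and Rothblum (2010) and Feldman (2017). The union bound over short records is from Dwork et al. (2015) and Blum and Hardt (2015). Each level of Algorithm 1 is a $p$-norm perceptron (Gentile, 2003). Perturbing bids to obtain continuity goes back to Borgs et al. (2007).

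Using the adaptive query mechanism of Bassily et al. (2016) in place of our levels would lose a factor $1/\varepsilon$. Lyu and Talwar (2024) show that this loss is inherent for mechanisms that are also accurate on their sample, and they mention sample splitting as a possible way around it.

## B Proofs of Lemmas 3.4 and 3.5

**Proof of Lemma 3.4.** Consider the run without the safeguard. For each $i$, consider $P_i$, $V_i$, and the number of impressions outside Phase 2 for which $i$ is eligible. Each is a sum of independent $[0,1]$ variables with total mean at most $K\pi_i\le sB_i$. For the first two, this holds conditionally on Phase 1. By Bernstein's inequality, all $3N$ sums are within $\theta B_i/2$ of these means with probability at least $1-\delta$.

Assume this, and assume that $\mathcal P$ is a $\theta$-plan. Since $\theta B_i\ge2$,
$$P_i\le(1-3\theta)(1+\theta)B_i+\theta B_i/2\le B_i-1,$$
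so the safeguard is never used. Moreover, $(K-T)\pi_i+\theta B_i/2\le5s\theta B_i$. This gives the lower bound on $V_i$. It also shows that impressions outside Phase 2 contribute at most $5s\theta B_i$ to $\mathrm{OPT}_i$.

A capped advertiser wins every Phase 2 impression with $m_{i,k}<v_{i,k}$, so it cannot gain in that phase.

A paced advertiser has $P_i\ge T(1-\theta)\rho_i-\theta B_i/2\ge(1-5\theta)B_i$. Put $\mu=e^\theta/\beta_i$. In Phase 2, an impression it loses has $v_{i,k}\le\mu m_{i,k}$, and one it wins has $v_{i,k}\ge m_{i,k}/\beta_i$. In particular, $1/\beta_i\le V_i/P_i$. Every feasible $z$ therefore satisfies, with sums over Phase 2,
$$\sum_kz_kv_{i,k}\le\mu B_i+\sum_k(v_{i,k}-\mu m_{i,k})_+\le V_i+\frac{e^\theta B_i-P_i}{\beta_i}\le\frac{e^\theta B_i}{P_i}V_i\le(1+C\theta)V_i .$$
Finally, $V_i\le2sB_i$. ∎

**Proof of Lemma 3.5.** The count $n_i$ is binomial with mean $n\pi_i/s\le n\rho_i$, and $n\rho_i\ge\theta B_i\ge800s^2\Lambda/\theta^2$. By Bernstein's inequality,
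$$|n_i-n\pi_i/s|\le2\sqrt{n\rho_i\Lambda}$$
except with probability $2e^{-\Lambda}\le\delta/N$. Then $n_i\le2n\rho_i$ and $\hat\pi_i\le2s\rho_i$. Hence
$$|\hat\pi_i-\pi_i|+\hat\pi_i\kappa_i\le(2+\sqrt2)\,s\sqrt{\rho_i\Lambda/n}+\theta\rho_i/8\le\theta\rho_i/4.\qquad∎$$

## C Proof of Theorem 3.3(a)

We use two standard facts.

- A set of $M\ge N$ affine functions on $\mathbb R^N$ has at most $(8eM/N)^N$ sign patterns (see Goldberg and Jerrum, 1995).
- For a class of $[0,1]$-valued functions of pseudo-dimension $d$, all means are estimated from $m$ samples within $C\sqrt{(d+\log(1/\delta))/m}$, with probability at least $1-\delta$ (Li et al., 2001).

Fix an impression and a threshold $y\ge0$. Whether $c_i(\alpha;v)>y$ is determined by the signs of $\alpha_iv_i-\alpha_jv_j$ and $\alpha_jv_j-y$, where $j$ ranges over $0$ and the other eligible advertisers. If $i$ is eligible, these are at most $2s$ affine functions of $\alpha$. The same holds for $r_i$.

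So if $t\ge N$ points are shattered, then $2^t\le(16est/N)^N$. Both classes therefore have pseudo-dimension $O(N\log(2s))$.

Take $\Lambda=C(N\log(2s)+\log(1/\delta))$. By a union bound over advertisers and Lemma 3.5, with probability at least $1-2\delta$,
$$|\hat C_i(\alpha)-C_i(\alpha)|\le\theta\rho_i/4\quad\text{and}\quad|\hat R_i(\alpha)-R_i(\alpha)|\le\theta\rho_i/4\qquad\text{for all }i,\alpha.$$
On this event, the best NE is feasible for (3). The solution of (3) is then a $\theta$-plan with welfare at least $W^*-\frac\theta2\sum_i\rho_i$. Lemma 3.4 gives (1) and (2) when $C_0$ is large enough. Replacing $\delta$ by $\delta/3$ completes the proof. ∎

## D Proof of Theorem 3.3(b)

### D.1 Proof of Lemma 3.6

Let $\zeta=\theta/(44s)$ and $h=\theta\zeta/s$. Call a coordinate $j\in\{0,\dots,N\}$ *large* if $v_j\ge\zeta$. The type $[v]$ records the set of large coordinates, the integers $\lfloor(\ln v_j)/h\rfloor$ for them, and their order, including ties. There are at most $s+1$ large coordinates, which gives the bound on $|\mathcal X|$.

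Fix a representative $v'$ of each type and set $q_{i,a}([v])=\mathbb E_{\mathcal P_a}c_i(\alpha;v')$.

**(1) Continuity.** Fix $a$. For almost every $\xi$, no $a_je^{-\xi_j}$ equals $1$, and any tie between positive bids involves only factors that are locally constant at $1$. The winner is then locally constant in $a$. Dominated convergence gives continuity.

**(2) Approximation.** Run $v$ and $v'$ with the same $\alpha$. If $i$ is not large, both costs are at most $\zeta$. So suppose $i$ is large.

For a large $j\ne i$, the comparison $\alpha_iv_i>\alpha_jv_j$ has the same result for $v$ and $v'$ when $\alpha_i=\alpha_j=1$. Otherwise it can differ only if $|\ln(\alpha_iv_i)-\ln(\alpha_jv_j)|\le2h$. Away from its atom at $0$, each $\ln\alpha_j$ has density at most $1/\theta$. Hence some such comparison differs with probability at most $8sh/\theta=8\zeta$.

Suppose that none differs. If $i$ fails to beat some large coordinate, both costs are zero. Otherwise, each cost is within $\zeta$ of the highest bid among the other large coordinates, taken to be zero if there is none. This holds even if $i$ loses to a small coordinate, because all those bids are then below $\zeta$. The highest such bid differs by at most $h$ between $v$ and $v'$.

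The total error is at most $8\zeta+2\zeta+h\le11\zeta=\theta/(4s)$. ∎

### D.2 Proof of Lemma 3.7

Condition on the labels. If $n_i\le\Lambda$, then $\kappa_i=1$ and the claim is trivial. Otherwise, drop the index $i$. Let $D$ be the law of the type under $\mathcal D_i$, let $m=\lfloor n_i/J\rfloor$, and put $\hat D_0=Q_0=0$.

**(1) Many updates produce a witness.** For $p\ge2$, the standard smoothness inequality reads
$$\psi(f+g)\le\psi(f)+\langle\nabla\psi(f),g\rangle+\tfrac{p-1}2\|g\|_p^2 .$$
Also, $\|g\|_p^2\le|\mathcal X|^{2/p}\le e$ when $\|g\|_\infty\le1$.

Suppose level $l$ adds $g=\pm q_a$. Then $\langle\hat D_l-Q_l,g\rangle>l\gamma$. Level $l-1$ has finished with the same query, so $|\langle\hat D_{l-1}-Q_{l-1},g\rangle|\le(l-1)\gamma$. Subtracting gives
$$\langle\hat D_l-\hat D_{l-1},g\rangle>\gamma+\frac\gamma{ep}\langle\nabla\psi(f_l),g\rangle\ge\frac\gamma2+\frac\gamma{ep}\big(\psi(f_l+g)-\psi(f_l)\big).$$
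Summing over the first $t\ge1$ updates of this level,
$$\langle\hat D_l-\hat D_{l-1},f_l\rangle>\frac{t\gamma}2+\frac{\gamma}{2ep}\|f_l\|_p^2\ge\gamma\sqrt{\frac t{ep}}\;\|f_l\|_\infty.\tag{4}$$
In particular, $f_l\ne0$. The left side is at most $2\|f_l\|_\infty$, so $t\le4ep/\gamma^2\le t^*$. Algorithm 1 therefore stops within $H=\lceil NJt^*\rceil+1$ iterations.

**(2) Few updates limit overfitting.** Let $t_l$ be the final number of updates of level $l$. Its *record* is the list of the iteration numbers and signs of those updates. There are at most $(2H)^t$ records of length $t$.

Condition on all batches of all advertisers except this one. The algorithm uses this batch only to decide the updates of level $l$. Thus the record determines the entire run. In particular, it determines the final query $q_a$ and the final vectors $f_l/\|f_l\|_\infty$ and $f_{l+1}/\|f_{l+1}\|_\infty$, whenever these are defined.

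Let $L=\ln(12NJH/\delta)$. Apply Hoeffding's inequality to these three vectors for every possible record. Each of the three actual vectors $g$ then satisfies
$$|\langle\hat D_l-D,g\rangle|\le\sqrt{2(t_l+1)L/m},\tag{5}$$
except with probability
$$\sum_{t\ge0}6(2H)^te^{-(t+1)L}\le\frac{\delta}{NJ}.$$
So (5) holds for all advertisers and levels with probability at least $1-\delta$.

**(3) The number of updates halves.** We have $p=O(s\log(Ns/\theta))$ and $J,L=O(\log(Ns/(\theta\delta)))$. Hence $\Lambda\ge160epLJ^3$ when its constant is large enough. Since $m\ge n_i/(2J)$ and $\gamma^2\ge\Lambda/(4J^2n_i)$, we get $m\gamma^2\ge20epL$.

Let $l\ge2$ and $t_l\ge1$. Apply (5) at levels $l$ and $l-1$ to $g=f_l/\|f_l\|_\infty$, and compare with (4):
$$\frac{\gamma^2t_l}{ep}\le\frac{4L(t_l+t_{l-1}+2)}m .$$
Thus $5t_l\le t_l+t_{l-1}+2\le3t_l+t_{l-1}$, so $t_l\le t_{l-1}/2$. This also holds if $t_l=0$.

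Since $t_1\le t^*<2^{J-1}$, we conclude that $t_J=0$. By (5), $|\langle\hat D_J-D,q_a\rangle|\le\sqrt{2L/m}\le\gamma$. The stopping rule gives $|\langle\hat D_J-Q_J,q_a\rangle|\le J\gamma$. The total error is at most $(J+1)\gamma\le\kappa$. ∎

### D.3 Completing the Proof

By Lemmas 3.5–3.7 and $\pi_i\le s\rho_i$, with probability at least $1-2\delta$ the output satisfies $|\tilde C_i(a)-\bar C_i|\le\theta\rho_i/2$ for every $i$. The fixed-point condition leaves three cases.

- If $a_i=\rho_i/2$, then $\tilde C_i(a)\ge\rho_i$ while $\bar C_i\le\rho_i/2$. This is impossible.
- If $a_i$ is interior, then $\tilde C_i(a)=\rho_i$. So $i$ is paced, with $\beta_i=\min\{1,a_i\}$.
- If $a_i=e^\theta$, then $\tilde C_i(a)\le\rho_i$ and $i$ is capped.

Hence $\mathcal P_a$ is a $\theta$-plan. Apply Lemma 3.4 and replace $\delta$ by $\delta/3$. ∎

## E Low Exploitability Forces Commitment

Fix $\lambda\in(0,1/20]$ and put $\nu=\lambda/100$. In Appendices E–G, constants may depend on $\lambda$, and $\varepsilon$ is small in terms of $\lambda$.

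**Linear Markets.** A linear market has $N'$ *core* advertisers and possibly some others. It is specified by weights $w_{ij}\ge0$ and targets $b_i$ on the core, satisfying $w_{ii}=0$ and
$$\sum_jw_{ij}\le\tfrac32,\qquad\sum_jw_{ji}\le2,\qquad\sum_jw_{ij}+\tfrac\lambda2\le b_i\le2.\tag{6}$$
With probability $\lambda$, an impression is a *core impression*. An owner $i$ is then drawn uniformly from the core, and one of the following occurs. Unspecified coordinates are zero.

- *Solo:* $v_i=1$ and $v_0=r$, where $r$ has sub-probability density $\nu/(4r)$ on $[\nu,1]$.
- *Contested with $j$*, with probability $w_{ij}/2$: $v_i=1$ and $v_j$ is uniform on $(0,\nu)$.
- *Empty*, with the remaining probability.

With probability $1-\lambda$, the impression is a *side impression*. Put $\omega=\lambda\nu/(4N')$. For each core advertiser we require
$$\Pr[\text{side},\,v_i>0]\le6/N',\qquad\mathbb E[v_i\mathbf 1_{\rm side}]=\omega\chi_i\ \text{ with }\chi_i\le\nu.$$
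Define the *load* and the budget rate of a core advertiser by
$$g_i(\alpha)=\alpha_i+\sum_jw_{ij}\alpha_j,\qquad\rho_i=\omega(b_i-\nu).$$
If $\alpha_i\ge\nu$, then $i$ wins all contested impressions that it owns. Its expected cost on the impressions it owns is then exactly $\omega(g_i(\alpha)-\nu)$. Note that $\pi_i=O(1/N')=O(\rho_i)$.

Let $\bar\alpha=\frac1K\sum_k\alpha^k$ and $M=K/N'$. Then $B_i=\Theta(M)$ and $\omega K=\Theta(M)$.

**Lemma E.1 (Forced Commitment).** *There is a constant $C_1$ such that the following holds with $\Delta=C_1\varepsilon$, provided $\varepsilon^2M\ge C_1\log(N'/\varepsilon)$. For every policy, outside an event of probability $0.01$, condition (1) implies that every core advertiser satisfies:*

*(i) $g_i(\bar\alpha)\le b_i+\Delta$;*

*(ii) $g_i(\bar\alpha)\ge b_i-\chi_i-\Delta$ or $\bar\alpha_i\ge1-\Delta$;*

*(iii) $\frac1K\sum_k(\alpha_i^k-\bar\alpha_i)^2\le\Delta$.*

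**Proof.** The *compensator* of a sum over rounds is the sum of the conditional expectations of its terms, given the past and the current profile.

**(1) Concentration.** For each core advertiser, consider its payment $P_i$, the number of its solo impressions, and
$$A_i=\sum_km_{i,k}\mathbf 1\{m_{i,k}\le2\nu v_{i,k}\},$$
$$\Gamma_i(\mu)=\sum_{k\text{ solo for }i}\Big[(1-\mu r_k)_+-(1-\mu r_k)\mathbf 1\{r_k<\alpha_i^k\}\Big],\qquad\mu\in[0,1/(2\nu)].$$
The terms of these sums are bounded and vanish unless $i$ is eligible. The predictable variances are therefore $O(M)$. By Freedman's inequality, each sum is within $\varepsilon M$ of its compensator except with probability $2e^{-c\varepsilon^2M}$.

Take a union bound over $i$ and over a grid of spacing $\varepsilon$ in $\mu$. Each term of $\Gamma_i$ is $1$-Lipschitz in $\mu$, and on this event there are $O(M)$ terms. So with probability at least $0.99$, all these sums are within $O(\varepsilon M)$ of their compensators, uniformly in $\mu$. Assume this and condition (1).

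**(2) The shadow price is bounded.** By linear programming duality,
$$\mathrm{OPT}_i=\min_{\mu\ge0}\Big[\mu B_i+\sum_{k:\,m_{i,k}<v_{i,k}}(v_{i,k}-\mu m_{i,k})_+\Big].$$
Let $\mu$ be a minimizer. In each round, the compensator of $A_i$ receives at most

- $\omega\nu$ from solo impressions,
- $\omega\sum_jw_{ij}$ from contested impressions owned by $i$,
- $(\lambda/N')\cdot2\nu^2=8\omega\nu$ from contested impressions owned by others, and
- $\omega\nu$ from side impressions.

By (6), $\rho_i\ge\omega(\sum_jw_{ij}+49\nu)$. Hence $A_i<B_i$ for small $\varepsilon$. The dual objective is then strictly increasing on $[1/(2\nu),\infty)$. So $\mu\le1/(2\nu)$, and $\beta:=\min\{1,1/\mu\}\ge2\nu$.

**(3) The factor is almost constant.** Subtracting $V_i$ from the dual expression gives
$$\mathrm{OPT}_i-V_i=\mu(B_i-P_i)+\sum_{k:\,m_{i,k}<v_{i,k}}\Big[(v_{i,k}-\mu m_{i,k})_+-(v_{i,k}-\mu m_{i,k})\mathbf 1\{i\text{ wins }k\}\Big].$$
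Every term is nonnegative. Therefore
$$\mu(B_i-P_i)+\Gamma_i(\mu)\le\varepsilon B_i.\tag{7}$$
The compensator of $\Gamma_i(\mu)$ is $\omega\sum_kG(\alpha_i^k)$. Here $G(x)$ is the integral of $|1-\mu r|/r$ over the interval between $\max\{x,\nu\}$ and $\beta$. By (7), $\frac1K\sum_kG(\alpha_i^k)=O(\varepsilon)$.

For $r\le1$ we have $|1-\mu r|/r\ge|\beta-r|$. Together with $\beta\ge2\nu$, this gives $G(x)\ge(x-\beta)^2/8$. Hence
$$\frac1K\sum_k(\alpha_i^k-\beta)^2=O(\varepsilon).$$
This proves (iii). It also shows that $\alpha_i^k<\nu$ in only $O(\varepsilon K)$ rounds.

**(4) Payments follow the load.** In round $k$, the expected cost of $i$ on core impressions differs from $\omega(g_i(\alpha^k)-\nu)$ by at most
$$\frac C{N'}\Big(\mathbf 1\{\alpha_i^k<\nu\}+\sum_jw_{ji}\mathbf 1\{\alpha_j^k<\nu\}\Big).$$
By Step 3, applied to every core advertiser, these errors sum to $O(\varepsilon M)$. Side impressions add between $0$ and $\omega\chi_i$ per round. Since $g_i$ is linear,
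$$g_i(\bar\alpha)-\nu-O(\varepsilon)\le\frac{P_i}{\omega K}\le g_i(\bar\alpha)-\nu+\chi_i+O(\varepsilon).$$
Now $P_i\le B_i$ gives (i).

If $\mu>1/2$, then (7) gives $P_i\ge(1-2\varepsilon)B_i$, which yields the first alternative in (ii). If $\mu\le1/2$, then $\beta=1$ and $G(x)\ge(1-x)/4$. So $1-\bar\alpha_i=O(\varepsilon)$, which is the second alternative. ∎

We use two consequences. First, by (i) and (ii), any two core advertisers satisfy
$$\big(g_i(\bar\alpha)-b_i\big)-\big(g_j(\bar\alpha)-b_j\big)>2\Delta+\chi_j\quad\Longrightarrow\quad\bar\alpha_j\ge1-\Delta.\tag{8}$$
Second, let $\tilde\alpha$ be the average profile over the first $n_1=\lceil400\Delta K\rceil$ rounds. By (iii) and Jensen's inequality,
$$|\tilde\alpha_i-\bar\alpha_i|\le\sqrt{\Delta K/n_1}\le1/20.\tag{9}$$

## F Proof of Theorem 3.8

Take $\lambda=\min\{1/20,F/9\}$, $d=\lfloor(N-2)/5\rfloor$ and $\eta=17\Delta/\lambda$. For small $\varepsilon$ we have $\eta\le1$ and $\Delta\le\lambda/100$. The family is indexed by $\sigma\in\{\pm1\}^d$. We use the same symbol for an advertiser and its factor.

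**(1) Construction.** The core consists of *source* pairs $(x_j,y_j)$ for $j\in[d]$ and *chain* pairs $(X_t,Y_t)$ for $t=0,\dots,d$. Thus $N'=4d+2\le6d$. The sources encode a guess for $\sigma$, whose quality is
$$z(\alpha)=\frac1d\sum_j\sigma_j(x_j-y_j).$$
The pair $(X_0,Y_0)$ tests the guess, and the rest of the chain copies the result. With $b^\circ=(1+\lambda)(1+\lambda/2)$, the loads and targets are as follows.

| Advertiser | Load | Target |
|---|---|---|
| $x_j$ | $x_j+(1+\lambda)y_j$ | $1+2\lambda$ |
| $y_j$ | $y_j+(1+\lambda)x_j$ | $1+2\lambda$ |
| $X_0$ | $X_0+Y_0+\frac\lambda{2d}\sum_j(x_j+y_j)$ | $b^\circ+\lambda\eta/10$ |
| $Y_0$ | $X_0+Y_0+\frac\lambda{2d}\sum_j\big[(1+\eta\sigma_j)x_j+(1-\eta\sigma_j)y_j\big]$ | $b^\circ+\lambda\eta(1-\lambda)/2$ |
| $X_t$, $t\ge1$ | $X_t+Y_t+\lambda Y_{t-1}$ | $1+2\lambda$ |
| $Y_t$, $t\ge1$ | $X_t+Y_t+\lambda X_{t-1}$ | $1+2\lambda$ |

Every row sum of $w$ equals $1+\lambda$, and every column sum is at most $1+3\lambda$. All targets lie in $[1+\frac32\lambda,1+2\lambda]$. So (6) holds. Note that $g_{Y_0}-g_{X_0}=\lambda\eta z/2$.

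Add non-core advertisers $Z_1,\dots,Z_d$, and put $\phi=\lambda\nu^2/36$. A side impression draws $t\in[d]$ uniformly. It has value $1$ for $Z_t$ and a value uniform on $[\phi,2\phi]$ for $Y_t$. Then $\chi_{Y_t}\le\nu$ for $t\ge1$, and every other $\chi_i$ is zero.

Give each $Z_t$ the budget $2\lambda\phi K/d$. Any remaining advertisers are never eligible and have budget $K/N$. All budgets are $\Theta(K/N)$ and independent of $\sigma$. The market has no ties and is $s$-local for some $s=s(\lambda)$. The lower bound on $K$ ensures that Lemma E.1 applies.

**(2) A good equilibrium.** Set $(x_j,y_j)=(1,\lambda)$ if $\sigma_j=1$, and $(\lambda,1)$ otherwise. Set $X_t=1$, $Y_t=\lambda$ and $Z_t=1$. Then $z=1-\lambda$.

Substitution shows that every advertiser with factor $\lambda$ meets its target exactly, and every core advertiser with factor $1$ is below its target. Each $Z_t$ wins all of its impressions, at an expected cost of at most $\frac32\lambda\phi/d$ per round. So this profile is an NE, and $W^*\ge1-\lambda$.

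**(3) A poor guess loses the welfare.** Assume (i)–(iii), and suppose $z(\bar\alpha)\le1/2$. In this paragraph, all factors are time averages. We have
$$(g_{X_0}-b_{X_0})-(g_{Y_0}-b_{Y_0})=\lambda\eta\Big(\frac{1-\lambda}2-\frac1{10}-\frac z2\Big)\ge\frac{\lambda\eta}8>2\Delta .$$
By (8), $Y_0\ge1-\Delta$. Whenever $Y_t\ge1-\Delta$, condition (i) gives $X_t\le2\lambda+2\Delta\le3\lambda$. If $t<d$, it follows that
$$g_{X_{t+1}}-g_{Y_{t+1}}=\lambda(Y_t-X_t)\ge\lambda/2>2\Delta+\nu .$$
By (8) and induction, $Y_t\ge1-\Delta$ for all $t$. Hence each $Y_t$ uses a factor below $1/2$ in at most $2\Delta K$ rounds.

Call a round *exceptional* if its impression is a core impression, or is a side impression whose $Y_t$ currently has factor below $1/2$. By Azuma's inequality, the number of exceptional rounds exceeds its compensator by at most $\lambda K$, except with probability $0.01$. In the present case the compensator is at most $\lambda K+2\Delta K$. So exceptional rounds contribute at most $3\lambda K$ to welfare.

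In the other rounds, wins by the $Y_t$ contribute at most $2\phi K\le\lambda K$. A win by $Z_t$ in such a round costs at least $\phi/2$, so the budgets allow at most $4\lambda K$ of these wins in total. Therefore
$$\sum_iV_i\le8\lambda K<9\lambda KW^*\le F\cdot KW^* .$$

Thus, outside events of total probability $0.02$, success requires $z(\bar\alpha)>1/2$. By (9), it then requires the event
$$E=\{z(\tilde\alpha)\ge0.4\}.$$

**(4) A good guess cannot be made early.** Suppose the policy has $n_0$ free samples. The profile $\tilde\alpha$ depends only on the policy's randomness and on $n_0+n_1$ impressions.

Let $\mathbb P$ be the true joint law, with $\sigma$ uniform. Under $\mathbb P_0$, keep $\sigma$ uniform and keep the budgets, but draw the impressions with every $\sigma_j$ replaced by $0$. Then $\tilde\alpha$ is independent of $\sigma$. Symmetry and Hoeffding's inequality give
$$\mathbb P_0(E)\le\min\{1/2,\ e^{-0.08d}\}\le2^{-0.99}e^{-0.0008d}.$$

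The likelihood ratio of one impression is $1\pm\eta$ if it is owned by $Y_0$ and contested with a source, and is $1$ otherwise. Its second moment under $\mathbb P_0$ is therefore at most $1+\eta^2/N'$. By Cauchy–Schwarz,
$$\mathbb P(E)^2\le\mathbb P_0(E)\exp\big((n_0+n_1)\eta^2/N'\big).$$
Since $n_1=O(\varepsilon K)$ and $\eta=O(\varepsilon)$, the exponent is $O\big((\varepsilon^2n_0+\varepsilon^3K)/N\big)$. This is at most $0.0008d$ when $n_0\le cN^2/\varepsilon^2$, $K\le cN^2/\varepsilon^3$, and $c$ is small.

Thus $\mathbb P(E)\le2^{-0.495}<0.71$, and the probability of success is below $0.73$. ∎

## G Proofs of Theorems 3.9 and 3.1

**Proof of Theorem 3.9.** Take $\lambda=1/20$ and $\eta=3\Delta$. Use the linear market with empty side impressions, two advertisers with targets $3/2$, and loads
$$g_x=x+(1+\eta\sigma)y,\qquad g_y=y+(1-\eta\sigma)x,\qquad\sigma\in\{\pm1\}.$$
Assume (i)–(iii), let $\sigma=1$, and consider time averages. Either alternative of (ii) for $x$ gives $x+y\ge0.9$. Hence $g_x-g_y=\eta(x+y)>2\Delta$. By (8), $y\ge1-\Delta$, and then (i) gives $x\le\frac12+2\Delta$. The case $\sigma=-1$ is symmetric.

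By (9), outside an event of probability $0.01$, success requires the event $E=\{\sigma(\tilde y-\tilde x)>0\}$.

Define $\mathbb P$ and $\mathbb P_0$ as in Appendix F. Then $\mathbb P_0(E)\le1/2$, and the likelihood ratio of one impression has second moment at most $1+\eta^2$. So
$$\mathbb P(E)^2\le\tfrac12e^{n_1\eta^2}=\tfrac12e^{O(\varepsilon^3K)}.$$
For $K\le c\varepsilon^{-3}$ with $c$ small, this gives $\mathbb P(E)\le0.72$. The average probability of success over the two markets is at most $0.73$. ∎

**Proof of Theorem 3.1.** The upper bounds are Theorem 3.3 with $\delta=1/4$.

For the lower bound on $\mathsf B_{\rm eq}$, apply Theorem 3.9 with $K=\lfloor c\varepsilon^{-3}\rfloor$, and add $N-2$ advertisers with the same budget who are never eligible. This also bounds $\mathsf B_{\rm opt}$ when $N<7$.

For $N\ge7$, apply Theorem 3.8 with $F=1/2$ and $K=\lfloor cN^2\varepsilon^{-3}\rfloor$, which is in the permitted range for small $\varepsilon$. There $B_{\min}=\Theta(N\varepsilon^{-3})$ and $\varepsilon\sum_iB_i=O(\varepsilon K)\le KW^*/2$. So no policy achieves (1) and (2) with probability at least $3/4$ in every market of the family.

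Finally, take $s_0$ to be the larger of the two locality constants. ∎
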